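# FINDING A MEASURE WITH GIVEN MARGINALS BY SUCCESSIVE ENTROPY PROJECTION

Claude

*Autonomous unpublished manuscript*

This note treats successive projection in $L^1$, with relative entropy in place of the Hilbert distance. For finitely many prescribed marginals on an arbitrary probability space, we prove that the method converges in total variation to the admissible measure of least relative entropy. The only assumption is that this least entropy is finite. This settles the convergence conjecture for iterative proportional fitting. Under the same assumption we treat infinitely many marginals, using a capped step, and two-sided bounds on finitely many marginals, using a corrected step. We also show that convergence can fail for general linear constraints, and that it can fail when the entropy is infinite.

Let $(X,\mathcal F,\nu)$ be a probability space. Integrals are taken with respect to $\nu$, relations between functions hold almost everywhere, and $0\cdot\infty=0$. For $x$ in the cone $L^1_+$ write $|x|=\int x$. Put $f^\pm=\max(\pm f,0)$ and $\|f\|_v=(\int f^2v)^{1/2}$ for $v\ge0$. The entropy distance and the Hellinger distance are

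$$D(y,x)=\int d(y,x),\qquad d(s,t)=s\log\frac st-s+t,\qquad h(x,y)=\|\sqrt x-\sqrt y\|_{L^2},$$

where $d(0,t)=t$ and $d(s,0)=\infty$ for $s>0$. The inequality $\log r\le 2(\sqrt r-1)$ and the Cauchy–Schwarz inequality give

$$h(x,y)^2\le D(y,x),\qquad \|x-y\|_{L^1}\le(|x|^{1/2}+|y|^{1/2})\,h(x,y),\tag{1}$$

$$\|\delta^-\|_{x'}\le 2h(x,x')\quad\text{if } x'=xe^{\delta}.\tag{2}$$

Let $\mathcal F_i\subset\mathcal F$, $i\in I$, be $\sigma$-algebras with conditional expectations $E_i$, and let $b_i$ be $\mathcal F_i$-measurable probability densities. Put

$$A_i=\{x\in L^1_+ : E_ix=b_i\},\qquad R=\bigcap_{i\in I}A_i .$$

Given $x_0\in L^1_+$, we wish to minimize $D(\cdot,x_0)$ over $R$. Working with densities loses nothing, since $\nu$ may be the normalized initial measure. The problem has a finite value exactly when

$$D(z,x_0)<\infty\quad\text{for some } z\in R.\tag{3}$$

By Jensen's inequality, $D(b_i,E_ix)\le D(z,x)$ for $z\in A_i$. When $D(b_i,E_ix)$ is finite, set $t=b_i/E_ix$, with $0/0=0$, and $T_ix=xt$. Then $T_ix\in A_i$ and $b_i\log t$ is integrable. Integrating $d(z,x)=d(z,xt)+z\log t+x-xt$ gives

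$$D(z,x)=D(z,T_ix)+D(T_ix,x)\qquad(z\in A_i).\tag{4}$$

Thus $T_ix$ is the point of $A_i$ nearest to $x$. The process $x_{n+1}=T_{i(n)}x_n$ is called iterative proportional fitting, or Sinkhorn's algorithm.

Bregman [1] proved weak convergence of successive projection in Hilbert space and applied it to infinite programs in $L^2$. Norm convergence can fail there [2]. His later theory [3] covers the entropy distance in finite dimension. It requires compactness of the sets $\{x: D(z,x)\le C\}$, which in $L^1$ need not even be weakly compact. Kullback [4] asserted convergence for densities. Csiszár [5] pointed out a gap in that argument and proved convergence for arbitrary linear constraints when $X$ is finite.

For general $X$ and two marginals, convergence is known under additional regularity or integrability conditions [6–8]. For more marginals it is known for bounded transport costs [9, 10], and for other linear constraints under boundedness and angle conditions [11]. Under (3) alone the marginals of $x_n$ were known to converge (see [12] for a rate). To our knowledge, convergence of $x_n$ itself was open even for two marginals.

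We need two lemmas. The first replaces an iterate by a pointwise minimum, after which only the negative parts of the multipliers have to be estimated.

**Lemma 1.** *Let $x_0,x,v_1,\dots,v_p\in L^1_+$ and $x=x_0\exp(\lambda_1+\dots+\lambda_p)$, where $-\infty\le\lambda_i<\infty$ and $\int|\lambda_i|v_i<\infty$. Put*

$$y=\min(x,v_1,\dots,v_p),\qquad \eta=\sum_i h(x,v_i),\qquad G=\sum_i\int\lambda_iv_i+|x_0|-|x|.$$

*Then $h(y,v_i)\le\eta$ for all $i$, and*

$$D(y,x_0)\le G+2\eta\Big(|x|^{1/2}+\sum_i\|\lambda_i^-\|_{v_i}\Big).\tag{5}$$

**Proof.** The functions $\sqrt x-\sqrt y$ and $\sqrt{v_i}-\sqrt y$ lie between $0$ and $\sum_k|\sqrt{v_k}-\sqrt x|$. Hence their $L^2$ norms are at most $\eta$. Where $y>0$ we have $\log(y/x_0)\le\sum\lambda_i$, so

$$D(y,x_0)\le\sum_i\int\lambda_iy+|x_0|-|y|=G+\sum_i\int\lambda_i(y-v_i)+\int(x-y).$$

Since $y\le v_i$,

$$\lambda_i(y-v_i)\le\lambda_i^-(v_i-y)\le2\lambda_i^-\sqrt{v_i}\,(\sqrt{v_i}-\sqrt y).$$

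Likewise $x-y\le2\sqrt x(\sqrt x-\sqrt y)$. The Cauchy–Schwarz inequality now gives (5). ∎

**Lemma 2.** *Let $A_i\subset L^1_+$ be any closed convex sets, with intersection $R$. Let $x_n\in L^1_+$, and let numbers $G_n$ increase to a finite limit $G$. Suppose that for all large $n$*

$$D(z,x_n)+G_n\le D(z,x_0)\qquad(z\in R).\tag{6}$$

*Suppose also that there are $y_k\in L^1_+$ with $\limsup D(y_k,x_0)\le G$ and $\inf_{v\in A_i}h(y_k,v)\to0$ for each $i$. Then $D(\cdot,x_0)$ has a unique minimizer $x^*$ on $R$, the minimum equals $G$, and*

$$D(x^*,x_n)\to0,\qquad\|x_n-x^*\|_{L^1}\to0.\tag{7}$$

**Proof.** For $K>0$ we have $d(s,t)\ge Ks-(e^K-1)t$. Hence, for every measurable $B$,

$$K\int_By_k\le D(y_k,x_0)+(e^K-1)\int_Bx_0 .$$

So the $y_k$ are bounded in $L^1$ and uniformly integrable. By the Dunford–Pettis theorem a subsequence converges weakly to some $x^*$. By (1), $x^*$ is also a weak limit of points of each $A_i$, so $x^*\in R$.

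The function $D(\cdot,x_0)$ is convex and, by Fatou's lemma, lower semicontinuous. It is therefore weakly lower semicontinuous, and $D(x^*,x_0)\le G$.

By (6), every $z\in R$ has $D(z,x_0)\ge G$. If equality holds, then $D(z,x_n)\le G-G_n\to0$, and $x_n\to z$ in $L^1$ by (1). This proves both (7) and uniqueness. ∎

In using these lemmas we show that the multipliers grow at most like $\sqrt n$, while the residual is $o(1/\sqrt n)$ along a subsequence. In Hilbert space this comparison is due to Boyle and Dykstra [13] and Jones [14]. Lowering a matrix until its marginals are below the prescribed ones was used for rounding in [15].

**1.** Suppose first that $I=\{1,\dots,p\}$ and that $i(n)$ runs through $I$ periodically. Let $x_{n+1}=T_{i(n)}x_n$.

**Theorem 1.** *Under condition (3), all the $x_n$ are defined and $D(\cdot,x_0)$ has a unique minimizer $x^*$ on $R$. Moreover, $D(x^*,x_n)\to0$ and $\|x_n-x^*\|_{L^1}\to0$.*

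**Proof.** Put $d_j=D(x_{j+1},x_j)$ and $G_n=\sum_{j<n}d_j$. By (3), (4) and induction, every step is defined and (6) holds with equality. In particular $G=\sum d_j<\infty$.

Write $x_{j+1}=x_je^{\delta_j}$, where $\delta_j=\log(b_{i(j)}/E_{i(j)}x_j)$. Fix $n\ge1$ and any points $v_i\in A_i$. Let $\lambda_i$ be the sum of the $\delta_j$ with $j<n$ and $i(j)=i$.

An $\mathcal F_i$-measurable function has the same integral against every point of $A_i$. Apply this to $\delta_j$ and to $(\delta_j^-)^2$. For $i=i(j)$ we obtain, using (1) and (2),

$$\int\delta_jv_i=\int\delta_jx_{j+1}=d_j+|x_{j+1}|-|x_j|,\qquad \|\delta_j^-\|_{v_i}=\|\delta_j^-\|_{x_{j+1}}\le2\sqrt{d_j}.$$

Put $y_n=\min(x_n,v_1,\dots,v_p)$ and $\eta_n=\sum_ih(x_n,v_i)$. Since $|x_n|=1$, Lemma 1 gives $h(y_n,v_i)\le\eta_n$ and

$$D(y_n,x_0)\le G_n+2\eta_n\Big(1+2\sum_{j<n}\sqrt{d_j}\Big)\le G+2\eta_n\big(1+2\sqrt{nG}\big).\tag{8}$$

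So far the order of the indices has not been used.

Now take for $v_i$ the point among $x_{n+1},\dots,x_{n+p}$ obtained by projecting onto $A_i$. Then $\eta_n\le p\sum_{j=n}^{n+p-1}\sqrt{d_j}$, so $\sum\eta_n^2<\infty$. Because $\sum1/n$ diverges, $n\eta_n^2\to0$ along a subsequence. By (8), the corresponding $y_n$ satisfy the hypotheses of Lemma 2. ∎

**2.** Now let $I$ be arbitrary. We choose a nearly most remote set at each step, as in the second theorem of [1], and we allow a cap on the multiplier. Fix $M\in[e,\infty]$ and $\theta\in(0,1]$. With $t=b_i/E_ix$ and $\bar t=\min(t,M)$, put

$$T_i^Mx=x\bar t,\qquad g_i(x)=\int(t\log\bar t-\bar t+1)\,E_ix .$$

For $M=\infty$ these are the projection $T_ix$ and the distance $D(T_ix,x)$. Choose the indices and iterates so that

$$g_{i(n)}(x_n)\ge\theta\sup_{i\in I}g_i(x_n),\qquad x_{n+1}=T^M_{i(n)}x_n .\tag{9}$$

If $\theta=1$, the supremum is assumed to be attained.

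**Theorem 2.** *Assume (3). If $I$ is finite and $M=\infty$, or if $I$ is arbitrary and $M<\infty$, then the conclusions of Theorem 1 hold for the process (9).*

**Proof.** We have

$$(\sqrt t-1)^2\le t\log\bar t-\bar t+1\le d(t,1).$$

For $t\le M$ this is the pointwise form of the first inequality in (1). For $t>M$, compare derivatives in $t$ and use $\log M\ge1$. Consequently

$$h(T_ix,x)^2=h(b_i,E_ix)^2\le g_i(x)\le D(z,x)\qquad(z\in R).$$

Write $g_n=g_{i(n)}(x_n)$. The computation that gave (4) now gives $D(z,x_n)=D(z,x_{n+1})+g_n$. Thus the process is defined, (6) holds with $G_n=\sum_{j<n}g_j$, and $G=\sum g_j<\infty$. Put $\varepsilon_n=(g_n/\theta)^{1/2}$. Then

$$h(T_ix_n,x_n)=h(b_i,E_ix_n)\le\varepsilon_n\quad(i\in I),\qquad\liminf n\varepsilon_n^2=0.\tag{10}$$

If $I$ is finite and $M=\infty$, take $v_i=T_ix_n$ in (8) and apply Lemma 2.

Let $M<\infty$, and let $\delta_j=\log\bar t$ be the logarithm of the multiplier at step $j$. We claim that

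$$\sqrt t\,|\log\bar t|\le2\sqrt M\,|\sqrt t-1|.$$

For $t\le1$ this follows from $\log(1/t)\le2(t^{-1/2}-1)$. For $t\ge1$ it follows from $\sqrt t(\sqrt{\bar t}-1)\le\sqrt{\bar t}(\sqrt t-1)$. Therefore $\|\delta_j\|_{b_{i(j)}}\le2\sqrt{Mg_j}$.

Each $\delta_j$ is at most $\log M$, and $x_n\log(x_n/x_0)\ge x_n-x_0$. Hence $\delta_jx_n$ is integrable for $j<n$, and

$$D(x_n,x_0)=G_n+\sum_{j<n}\int\delta_j\,(E_{i(j)}x_n-b_{i(j)}).$$

In each integral use the identity $u-b=2\sqrt b(\sqrt u-\sqrt b)+(\sqrt u-\sqrt b)^2$. By (10), the $j$-th integral is at most $4\varepsilon_n\sqrt{Mg_j}+\varepsilon_n^2\log M$. It follows that

$$D(x_n,x_0)\le G+4\varepsilon_n\sqrt{MnG}+n\varepsilon_n^2\log M.$$

By (10), Lemma 2 applies, with the $y_k$ a subsequence of the $x_n$. ∎

**3.** We turn to inequalities. Let $I=\{1,\dots,p\}$, $x_0>0$, and

$$A_i=\{x\in L^1_+: a_i\le E_ix\le b_i\},$$

where $a_i,b_i$ are $\mathcal F_i$-measurable, $0\le a_i\le b_i\le\infty$ and $b_i>0$. We store $\mathcal F_i$-measurable multipliers $\lambda_i$, initially zero, and run through the indices periodically. A step with index $i$ is

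$$u=E_ix_n,\quad m=\min\{b_i,\max(a_i,ue^{-\lambda_i})\},\quad\delta=\log\frac mu,\quad x_{n+1}=x_ne^\delta,\quad\lambda_i\leftarrow\lambda_i+\delta.\tag{11}$$

This is the corrected projection of Bregman [3] and Dykstra [16]. For general measures and general convex sets, schemes of this kind were studied in [16, 17] under additional assumptions.

**Theorem 3.** *Under condition (3), the conclusions of Theorem 1 hold for these sets and the process (11).*

**Proof.** Let $\sigma_i(\lambda)=a_i\lambda^+-b_i\lambda^-$. Then $\sigma_i(\lambda)\le s\lambda$ for every finite $s\in[a_i,b_i]$. In (11), the new multiplier $\lambda_i'$ is positive only where $m=a_i$ and negative only where $m=b_i$. Thus $\sigma_i(\lambda_i')=m\lambda_i'$.

Take any $z\in R$ with $D(z,x_0)<\infty$. Using the multipliers at time $n$, put

$$\Phi_n=D(z,x_n)+\sum_i\int\big(\lambda_iE_iz-\sigma_i(\lambda_i)\big).$$

All the integrands are nonnegative, and $\Phi_0=D(z,x_0)$. Suppose that $x_n$ is positive and integrable and that $\Phi_n<\infty$. Then $\delta$ is finite. Taking conditional expectations on each set $\{|\delta|\le K\}$, we find

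$$E_i\,d(z,x_{n+1})=E_i\,d(z,x_n)-\delta E_iz+m-u.$$

The $i$-th integrand in the sum increases by at most $\delta E_iz-m\delta$. The two changes add up to at most $-d(m,u)$. Hence

$$\Phi_{n+1}+d_n\le\Phi_n,\qquad d_n=\int d(m,u)=D(x_{n+1},x_n).$$

In particular $h(z,x_{n+1})^2\le\Phi_0$. So by induction all iterates are integrable, $|x_n|$ is bounded, and $\sum d_n\le\Phi_0$.

Where $\lambda_i'<0$ we have $m=b_i$ and $(\lambda_i')^-\le\lambda_i^-+\delta^-$. By (2), a step therefore increases $\|\lambda_i^-\|_{b_i}$ by at most $\|\delta^-\|_m\le2\sqrt{d_n}$. At time $n$ this gives

$$\sum_i\|\lambda_i^-\|_{b_i}\le2\sqrt{n\Phi_0}.\tag{12}$$

Let $n\ge p$, and let $v_i\in A_i$ be the iterate produced by the most recent step with index $i$. Then $\sigma_i(\lambda_i)=\lambda_iE_iv_i$.

We check the integrability needed in Lemma 1. Since $E_iz\le b_i$ and $E_iv_i\le b_i$, estimate (12) shows that $\lambda_i^-z$ and $\lambda_i^-v_i$ are integrable. The function $z\sum\lambda_i=z\log(x_n/x_0)$ is integrable, because $D(z,x_0)$ and $D(z,x_n)$ are finite. Hence each $\lambda_i^+z$ is integrable. So is $\lambda_i^+v_i$, because $\lambda_i^+E_iv_i=\lambda_i^+a_i\le\lambda_i^+E_iz$.

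We may therefore put $G_n=\sum_i\int\lambda_iv_i+|x_0|-|x_n|$, and substitution gives $\Phi_n=D(z,x_0)-G_n$. Thus $G_n$ increases to a finite limit and (6) holds. Lemma 1 and (12) yield

$$D(y_n,x_0)\le G_n+C\eta_n\sqrt n,\qquad\eta_n\le p\sum_{j=n-p}^{n-1}\sqrt{d_j},$$

with $C$ independent of $n$. As in Theorem 1, $n\eta_n^2\to0$ along a subsequence, and Lemma 2 applies. ∎

**4.** The proof of Theorem 1 used the fact that a marginal constraint fixes the integral of $(\delta^-)^2$ as well as that of $\delta$. General linear constraints lack this property. For them, Csiszár's theorem [5] does not extend even to countable spaces, and even the weak convergence of [1] is lost. In the next theorem integrals are sums.

**Theorem 4.** *There are a countable set $X$, a strictly positive probability vector $x_0$, and closed subspaces $L_1,L_2\subset\ell^1(X)$ with the following properties. The sets $A_i$ of probability vectors in $L_i$ satisfy (3). All the alternating entropy projections $x_n$ exist, and each satisfies the identity (4). But no subsequence of $x_n$ converges weakly.*

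**Proof.** Let $X$ consist of a point $o$, points $s_0,s_1,\dots$, and points $r_1,r_2,\dots$. We move mass to infinity along the $s_k$, and use small masses at the $r_l$ to make each move a projection.

*The moving mass.* Start with $u_0(s_k)=2^{-k}$ and proceed in stages $k=0,1,\dots$. Stage $k$ changes only the values at $s_k,s_{k+1}$, which we write as $\sigma(1-\omega),\sigma\omega$. In $\ell$ equal steps, raise $\omega$ from its initial value $\omega_0\in(0,1)$ to $1$. At a step $\omega\to\omega'$, multiply $\sigma$ by $e^{-2\kappa}$, where

$$0<\kappa=d(\omega',\omega)+d(1-\omega',1-\omega)\le\frac{(\omega'-\omega)^2}{\omega(1-\omega)}.$$

The sum of the $\kappa$ over the stage is at most $(1+\log\ell)/(\omega_0\ell)$. Choose $\ell$ so that this is at most $2^{-k-3}$. The resulting vectors $u_n$ have decreasing supports, each coordinate is eventually zero, and $|u_n|\ge e^{-1/2}>1/2$.

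For $m>n$ put

$$c_{nm}=\sum_{s\in\operatorname{supp}u_m}u_m(s)\log\frac{u_{n+1}(s)}{u_n(s)}.$$

The number $\gamma_n=-c_{n,n+1}$ equals $\kappa$ times the new value of $\sigma$, so it is positive. If the step $n\to n+1$ belongs to stage $k$, let $N(n)$ be the time at which stage $k+1$ ends. Then $N$ is nondecreasing, $N(n)\ge n+2$, and $c_{nm}=0$ for $m>N(n)$.

*The small masses.* For $l\ge1$ put $C_l=\gamma_{l-1}+\max_{n<l}|c_{nl}|$. Choose $\varepsilon_l\in(0,2^{-l})$ so small that

$$2C_l\exp\big(-\gamma_{l-1}/(2\varepsilon_l)\big)\le2^{-l}\min_{j<l}\gamma_j.\tag{13}$$

Let $\Pi$ be the set of pairs $(n,m)$ with $0\le n<m\le N(n)$ and $m-n$ odd. Let $K$ be the set of arrays $(\tau_{nm})_{(n,m)\in\Pi}$ with $|\tau_{nm}+c_{nm}|\le\gamma_{m-1}/2$. It is convex, and compact in the product topology. For $\tau\in K$ define numbers $t_{jm}$, for $m\ge1$ and $0\le j\le m$, by

$$t_{mm}=0,\qquad t_{m-1,m}=\tau_{m-1,m},\qquad t_{n+1,m}=C_m-\tau_{nm}\ \text{ if }(n,m)\in\Pi,\ m\ge n+3,$$

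and $t_{jm}=C_m$ in all other cases. These definitions give:

- $\gamma_{m-1}/2\le t_{jm}\le2C_m$ for $j<m$;
- $t_{nm}-t_{n+1,m}=\tau_{nm}$ for $(n,m)\in\Pi$;
- $t_{nl}=t_{n+1,l}$ for $l>N(n)$.

Consider the equations

$$\tau_{nm}=-c_{nm}-\sum_{l>m}(t_{nl}-t_{n+1,l})\,e^{-t_{ml}/\varepsilon_l},\qquad(n,m)\in\Pi.\tag{14}$$

Each sum is finite, and by (13) its absolute value is at most $\gamma_{m-1}/2$. So the right sides define a continuous map of $K$ into itself. The Schauder–Tychonoff theorem gives a solution, which we fix.

Define $q_n\in\ell^1(X)$ by $q_n(o)=1$, $q_n(s_k)=u_n(s_k)$, and

$$q_n(r_l)=\varepsilon_le^{-t_{nl}/\varepsilon_l}\quad(l\ge n),\qquad q_n(r_l)=0\quad(l<n).$$

Let $\delta_n=\log(q_{n+1}/q_n)$ on the support of $q_{n+1}$, and $\delta_n=0$ elsewhere. This function has finite support, and

$$\sum_X\delta_nq_m=0\qquad(m>n,\ m-n\text{ odd}).\tag{15}$$

Indeed, for $m\le N(n)$ this is (14), and for $m>N(n)$ every term vanishes.

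*The subspaces.* Let $e_o$ be the unit mass at $o$. Let $L_1$ be the closed span of $e_o,q_1,q_3,\dots$, and $L_2$ that of $e_o,q_2,q_4,\dots$. Put $x_n=q_n/|q_n|$. Condition (3) holds with $z=e_o$.

Fix $n$, let $i\equiv n+1\pmod 2$, and take $z\in A_i$ supported in $\operatorname{supp}q_n$. We can write

$$z=\sum_{1\le m<n,\ m\equiv n+1}\alpha_mq_m+z',$$

with $z'$ in the closed span of $e_o,q_{n+1},q_{n+3},\dots$. If $m$ were the least index with $\alpha_m\ne0$, then $z(r_m)=\alpha_m\varepsilon_m\ne0$, although $q_n(r_m)=0$. Hence $z=z'$. So $z$ is supported in $\operatorname{supp}q_{n+1}$, and $\sum\delta_nz=0$ by (15). Consequently

$$D(z,x_n)=D(z,x_{n+1})+\log(|q_n|/|q_{n+1}|).$$

For all other $z\in A_i$ both sides are infinite. Thus $x_{n+1}$ is the projection of $x_n$ onto $A_i$, and (4) holds.

Finally, $x_n(o)\le2/3$, and every other coordinate of $x_n$ is eventually zero. A weak limit of a subsequence would have mass both equal to $1$ and at most $2/3$. ∎

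Nor can (3) be weakened to the existence of an admissible measure equivalent to the initial one.

**Theorem 5.** *There are two marginal constraints with $1\in R$, and a strictly positive $x_0\in L^1$, for which the process of case 1 has two different cluster points in $L^1$.*

**Proof.** Let $X=(\mathbb R/\mathbb Z)\times\{0,1\}$ with the uniform measure, and let $\alpha$ be irrational. Let $\mathcal F_1$ and $\mathcal F_2$ be generated by $(s,j)\mapsto s$ and $(s,j)\mapsto s+j\alpha$, and take $b_1=b_2=1$. A point $z\in R$ satisfies $z(s,1)=z(s-\alpha,1)$, so it is constant on each circle. Let $z_j\in R$ equal $2$ on circle $j$ and $0$ on the other.

The maps $T_1,T_2$ send $U=\{x\in L^1_+:E_1x>0,\ E_2x>0\}$ into itself, since they preserve supports. They are continuous there: if $x^{(k)}\to x$ in $U$, then $T_ix^{(k)}\to T_ix$ in measure, and hence in $L^1$ by Scheffé's lemma.

The set $V\subset U$ of strictly positive functions is a $G_\delta$ in $L^1_+$, so it is a Baire space. Let $W_{jk}$ consist of those $x_0\in V$ for which $\|x_n-z_j\|_{L^1}<1/k$ for some $n\ge k$. This set is open in $V$.

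It is also dense. Given $x\in V$, add a small positive constant, and then make the function zero on a small set of positive measure in circle $1-j$. The result $x'$ lies in $U$, and $z_j$ is the only point of $R$ at finite distance from it. By Theorem 1 the iterates of $x'$ tend to $z_j$. By continuity, $x'+c\in W_{jk}$ for small constants $c>0$.

Any $x_0\in\bigcap_{j,k}W_{jk}$ has both $z_0$ and $z_1$ as cluster points. ∎

**Remark 1.** In Theorem 1 the minimum equals $\sum_nD(x_{n+1},x_n)$. Periodicity can be weakened as follows. Suppose that, for some $\ell$, the set of $n$ with $\{i(n),\dots,i(n+\ell-1)\}=I$ has a divergent sum of reciprocals. Applying (8) at these $n$ gives the same conclusion. This covers, almost surely, independent identically distributed choices that give each index positive probability.

**Remark 2.** Suppose in Theorem 1 that $x^*=x_0\exp(\sum f_i)$, with real $\mathcal F_i$-measurable $f_i$ and $\|f_i\|_{b_i}<\infty$. Then

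$$D(x^*,x_n)=O\big(n^{-1/(8p^2+1)}\big).$$

To see this, put

$$\Delta_k=D(x^*,x_{kp}),\qquad w_k=\sum_{j=kp}^{kp+p-1}\sqrt{d_j},\qquad S_k=\tfrac12\Big(1+\sum_i\|f_i\|_{b_i}\Big)+\sum_{l<k}w_l .$$

For $k\ge1$ apply Lemma 1 to $x_{kp}$, with $x^*$ in place of $x_0$ and $\lambda_i-f_i$ in place of $\lambda_i$. Then $G=-\Delta_k$, and $D\ge0$ gives $\Delta_k\le4pw_kS_k$. Also $\Delta_k-\Delta_{k+1}\ge w_k^2/p$.

We finish as in the theory of greedy algorithms [18]. With $c=4p^2$ we have $\Delta_{k+1}\le\Delta_ke^{-w_k/(cS_k)}$ and $S_{k+1}\le S_ke^{w_k/S_k}$, so $\Delta_k^cS_k$ does not increase. Hence $\Delta_k-\Delta_{k+1}\ge\mathrm{const}\cdot\Delta_k^{2c+2}$, which gives the stated rate.

Three applications follow.

**I. The transport problem.** Let $\nu=\mu_1\otimes\dots\otimes\mu_p$ be a product of arbitrary probability measures. Let $c$ be a measurable cost that is bounded below and may take the value $+\infty$. For $\varepsilon>0$, consider the problem of minimizing

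$$\int cx+\varepsilon\int x\log x$$

over densities of plans with marginals $\mu_1,\dots,\mu_p$. Up to a constant this functional is $\varepsilon D(x,e^{-c/\varepsilon})$. By Theorem 1, whenever the problem has a finite value, Sinkhorn's algorithm converges in total variation to its solution. No continuity, growth or moment condition is needed.

The theorem applies equally to marginals of overlapping groups of coordinates. It also applies to Schrödinger's problem, in which $\nu$ is the law of any stochastic process and the distributions at finitely many times are prescribed. In both cases (3) is the only hypothesis.

**II. Projection pursuit.** Let $\nu$ be the standard Gaussian measure on $\mathbb R^d$, and let $f$ be a probability density with $D(f,x_0)<\infty$. For each unit vector $a$, let $\mathcal F_a$ be generated by $s\mapsto(a,s)$, and put $b_a=E_af$. By the Cramér–Wold theorem, $R=\{f\}$.

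With $M=\infty$, the process (9) is the density approximation method of [19], for which Huber [20] proved convergence in distribution. Theorem 2 shows that with any finite cap $M\ge e$ one has $D(f,x_n)\to0$. We have not determined whether the cap can be removed when $I$ is infinite.

**III. Infinite programs.** Let $c$ be integrable and bounded below, and let $K>0$ be a constant. Consider the linear program

$$\text{minimize }\int cx\quad\text{subject to}\quad0\le x\le K,\quad a_i\le E_ix\le b_i\quad(i=1,\dots,p),$$

with $a_i,b_i$ as in case 3. Transport with limited capacities is an example. The bound $x\le K$ is one more constraint of the same kind, with $\sigma$-algebra $\mathcal F$.

Take $x_0=e^{-c/\varepsilon}$. Then $\varepsilon D(x,x_0)$ differs from $\int cx+\varepsilon D(x,1)$ by a constant, and every admissible $x$ has $0\le D(x,1)\le\max\{1,d(K,1)\}$. So (3) holds whenever the constraints are consistent. In that case, by Theorem 3, the process (11) converges in $L^1$ to an admissible point whose cost exceeds the optimum by at most $\varepsilon\max\{1,d(K,1)\}$.
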